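\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\begin{document}
\title{On the Rate of Ergodic Convergence of Ensembles\\ under Non-linear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an ensemble of agents is regulated by a broadcast signal, unique ergodicity makes the long-run share of each agent independent of the initial state. It does not say how long the run must be. Previous work [arXiv:2112.06767] argues for a rate of convergence that does not depend on the feedback. We determine the worst-case rate, up to constant factors, for a fixed ensemble whose choice probabilities have positive lower bounds and are $K$-Lipschitz in the state, when the closed-loop maps contract a compact state space of unit diameter by a fixed factor $\lambda$. As $K\to\infty$, the longest time scale has order $K^{\alpha}\sqrt{\log K}$, with an explicit exponent $\alpha$. For every $\lambda\in(0,1)$, it is attained by a smooth non-linear filter with one scalar state and a static non-linear controller.
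\end{abstract}

\section{Introduction}

In demand response, shared parking and similar services, an operator filters a measurement of aggregate demand and broadcasts a signal, to which each agent responds at random. If the closed loop is uniquely ergodic, the long-run revenue of an agent does not depend on how the system was started \cite{FMSSW,MRGSW}. Contracts have a finite duration, though. The guarantee is useful only if the initial state is forgotten within that duration.

Such loops are modelled by iterated random functions (IRF) with state-dependent probabilities. Fioravanti et al.\ \cite{FMSSW} treated linear filters. Kungurtsev, Mare\v{c}ek, Ghosh and Shorten \cite{KMGS} turned to non-linear ones. Condition (iv-a) of their Theorem~5 reads $\lambda(2-|\M|\delta)<1$, where $\lambda$ bounds the Lipschitz constants of the $|\M|$ closed-loop maps and $\delta$ bounds the probabilities from below. Their proof uses this number as a contraction factor in the Wasserstein distance $W_2$, whatever the dependence of the probabilities on the state. Some regularity is known to be needed. For contractions with positive Lipschitz probabilities, the invariant measure is unique \cite{BDEG} and convergence is geometric \cite{KS}. With merely continuous probabilities, uniqueness can fail \cite{BK,Stenflo}. This leaves the question of the best rate that can be guaranteed in terms of the Lipschitz constant $K$ of the probabilities, which we call the \emph{gain} of the loop.

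We answer it up to constant factors, for a fixed ensemble and a fixed $\lambda<1$. Take, for example, $N$ binary agents with probabilities in $[\delta,1-\delta]$, $0<\delta<1/2$, and a compact state space of diameter at most one. Every loop of gain $K\ge2$ then forgets its initial state on the time scale
\[
K^{\alpha}\sqrt{\log K},\qquad
\alpha=\frac{N\log\bigl(4\delta(1-\delta)\bigr)}{2\log\lambda}
\]
(Theorem~\ref{thm:upper}). One scalar non-linear filter, with a suitable static controller for each large $K$, is this slow at all times (Theorem~\ref{thm:lower}). A scalar linear filter with the same contraction factor can be far faster: for $\lambda=0.99$, $\delta=0.1$ and $N\ge99$, its exponent is at most $N/2$ under every static controller, whereas $\alpha>50N$ (Proposition~\ref{prop:lag}).

The established couplings do not reach this exponent. Coupling one step at a time \cite{DF,BFG} gives at best $N\log(2\delta)/\log\lambda$. The Hellinger estimate for block couplings in \cite{JOP,BCJO}, specialised to our setting, gives $2\alpha$. The Chernoff information behind $\alpha$ is familiar from adaptive hypothesis testing \cite{Hayashi}, and we reach it by reducing to one extremal pair of responses, as Kairouz, Oh and Viswanath \cite{KOV} did in differential privacy. Applied to disjoint blocks, this reduction still loses a factor $\log K$, which we remove by a second-moment argument over overlapping blocks. The example reinforces a sliding majority, the mechanism of Bramson and Kalikow \cite{BK}. The difficulty is that, for $\lambda$ close to one, a scalar state read at resolution $1/K$ has far too few values to record the window. We show, using Krieger's marker argument \cite{Krieger}, that it can still record the sum of the window up to a bounded error. To our knowledge, neither the exact order nor a matching example was known.

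\section{The Closed Loop as an IRF with Bounded Gain}\label{s:irf}

At time $k$, agent $i\in\{1,\dots,N\}$ picks an option $m_i(k)\in\{1,\dots,h_i\}$, where $h_i\ge2$. Given the signal $\pi(k)$, the agents choose independently, and agent $i$ picks $j$ with probability $p_{ij}(\pi(k))$. The \emph{mode} $m(k)=(m_i(k))_i$ lies in $\M=\prod_i\{1,\dots,h_i\}$. In \cite{KMGS}, an agent chooses its transition map and its output map independently. This is covered by counting the two choices separately and ignoring any choice with a single option.

Let $x(k)$ collect the states of the agents, the filter and the controller. The signal is a function of this state, and
\begin{equation}\label{eq:loop}
x(k+1)=F_{m(k)}(x(k)),
\end{equation}
where, given the past, $m(k)=m$ with probability
\[
q_m(x(k)):=\prod_{i=1}^N p_{im_i}\bigl(\pi(x(k))\bigr).
\]
We take the state space $(\X,\rho)$ to be a compact metric space of diameter at most one. Finitely many contractions of a Euclidean space leave every sufficiently large ball invariant, so in that case this amounts to a choice of ball and of units.

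Throughout, fix $N$, the numbers $h_i$, a factor $\lambda\in(0,1)$ and floors $\delta_i\in(0,1/h_i)$. Positive constants $c,C$ depend only on these data and may change from line to line.

\begin{definition}[Gain]\label{def:gain}
The loop \eqref{eq:loop} is admissible with gain $K$ if
\begin{itemize}
\item[(i)] every $F_m:\X\to\X$ is $\lambda$-Lipschitz;
\item[(ii)] $p_{ij}(\pi)\ge\delta_i$ for all $i$, $j$ and $\pi$;
\item[(iii)] $\frac12\sum_m|q_m(x)-q_m(x')|\le K\rho(x,x')$ for all $x,x'\in\X$.
\end{itemize}
\end{definition}

The time scale in our results is
\begin{equation}\label{eq:tau}
\tau(K)=K^{\alpha}\sqrt{\log K},\qquad \alpha=\frac{\log B}{\log\lambda},
\end{equation}
where
\begin{equation}\label{eq:B}
B=\prod_{i=1}^N\Bigl((h_i-2)\delta_i+2\sqrt{\delta_i\bigl(1-(h_i-1)\delta_i\bigr)}\Bigr)\in(0,1).
\end{equation}

Write $\xi\bP^k$ for the law of $x(k)$ when $x(0)$ has law $\xi$. For a word $w\in\M^n$, put $F_w=F_{w_n}\circ\dots\circ F_{w_1}$, and let $\PP_x(w)>0$ be the probability that the first $n$ modes spell $w$ when $x(0)=x$. Finally, let $\Delta(k)$ be the supremum, over pairs of initial laws, of the total variation distance between the two laws of the whole future $(m(k),m(k+1),\dots)$. Thus $\Delta(k)$ bounds the effect of the initial state on any event determined by the agents' choices from time $k$ on.

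\section{Couplings, Extremal Responses and Scalar Filters}

We collect four propositions. The first is a standard step in the weak Harris theorem \cite{HMS}, which we prove in order to keep track of $K$. Put
\[
K'=\frac{2K}{1-\lambda},\qquad d(x,x')=\min\{1,K'\rho(x,x')\},
\]
and let $W_d$ be the Wasserstein-1 distance of the metric $d$.

\begin{proposition}\label{prop:harris}
Let the loop be admissible with gain $K\ge2$. Then $\bP$ does not increase $W_d$. Suppose also that, for some $T\ge1$ and $0<\varepsilon\le(1-\lambda)/2$,
\[
W_d\bigl(\bP^T(x,\cdot),\bP^T(x',\cdot)\bigr)\le1-\varepsilon\qquad\text{for all }x,x'.
\]
Then there is a unique invariant probability measure, and both $\Delta(k)$ and $\sup_{\xi,\xi'}W_2(\xi\bP^k,\xi'\bP^k)^2$ are at most $2e^{-\varepsilon k/T}$.
\end{proposition}

\begin{proof}
If $d(x,x')<1$, a maximal coupling of the next modes gives
\[
W_d\bigl(\bP(x,\cdot),\bP(x',\cdot)\bigr)\le\lambda d(x,x')+K\rho(x,x')=\tfrac{1+\lambda}{2}\,d(x,x').
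\]
If $d(x,x')=1$, the left-hand side is at most $d(x,x')$. This proves the first claim. The same two cases show that $\bP^T$ contracts $W_d$ by the factor $1-\varepsilon$. Banach's theorem gives the invariant measure, and
\[
W_d(\xi\bP^k,\xi'\bP^k)\le(1-\varepsilon)^{\lfloor k/T\rfloor}\le2e^{-\varepsilon k/T}.
\]
Since $\rho^2\le\rho\le d$, we have $W_2^2\le W_d$. Finally, if the maximal coupling is repeated from $x$ and $x'$, the modes ever differ with probability at most $\min\{1,\sum_{j\ge0}K\lambda^j\rho(x,x')\}\le d(x,x')$. This bounds $\Delta(k)$.
\end{proof}

Next we introduce two extremal responses. Let $r_i^+$ give probability $1-(h_i-1)\delta_i$ to option $1$ and probability $\delta_i$ to every other option. Let $r_i^-$ favour option $2$ in the same way. On $\M$, put
\[
r^\pm=\bigotimes_i r_i^\pm,\qquad Y=\log\frac{r^+}{r^-},\qquad a=\max Y,\qquad r^0=\frac{\sqrt{r^+r^-}}{B}.
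\]
By \eqref{eq:B}, $r^0$ is a probability vector. Under it, $Y$ is symmetric and not constant. Let $\Q^+,\Q^-,\Q^0$ denote the laws of words with independent letters drawn from $r^+,r^-,r^0$, and put $S_n(\omega)=\sum_{j\le n}Y(\omega_j)$. Then
\begin{equation}\label{eq:tilt}
\Q^\pm(\omega)=B^ne^{\pm S_n(\omega)/2}\,\Q^0(\omega),\qquad\omega\in\M^n.
\end{equation}
The next proposition says that no two initial states are easier to tell apart than $\Q^+$ and $\Q^-$. It is a comparison of experiments in the sense of Blackwell \cite{Blackwell}, used sequentially as in \cite{KOV}.

\begin{proposition}\label{prop:garble}
Assume Definition~\ref{def:gain}(ii). For all $x,x'\in\X$ and $n\ge1$, there is a Markov kernel $G_{x,x'}(w\mid\omega)$ on $\M^n$ such that:
\begin{itemize}
\item[(i)] if $\omega$ has law $\Q^+$, then $w$ has law $\PP_x$, and if $\omega$ has law $\Q^-$, then $w$ has law $\PP_{x'}$;
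\item[(ii)] in both cases, $(w_1,\dots,w_j)$ is independent of $(\omega_{j+1},\dots,\omega_n)$ for every $j$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider one agent and two response vectors
\[
p_j=\delta_i+(1-h_i\delta_i)s_j,\qquad p'_j=\delta_i+(1-h_i\delta_i)s'_j,
\]
where $s,s'$ are probability vectors. Draw $(j,j')$ from $s\otimes s'$. If $j\ne j'$, apply to the input a permutation that takes $1$ to $j$ and $2$ to $j'$. If $j=j'$, discard the input and sample from the extremal response that favours $j$. This kernel takes $r_i^+$ to $p$ and $r_i^-$ to $p'$.

Taking products over the agents gives, for any two states $z,z'$, a kernel on $\M$ that takes $r^+$ to $q(z)$ and $r^-$ to $q(z')$. Generate $w_k$ from $\omega_k$ by this kernel, with fresh randomness, where $z$ and $z'$ are the images of $x$ and $x'$ under $F_{w_1\dots w_{k-1}}$. Both properties follow by induction on $k$.
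\end{proof}

\begin{proposition}\label{prop:walk}
The following estimates hold.
\begin{itemize}
\item[(i)] For each $A\ge0$ there is $C_A$ such that, for all $n\ge1$,
\[
\Q^+(S_n\le A)=\Q^-(S_n\ge-A)\le C_AB^n/\sqrt n.
\]
\item[(ii)] For large $n$, there are a set $E_n\subseteq\M^n$ and a measure $\sigma$ carried by $E_n$, of mass $\gamma_n$, such that
\[
\sigma\le\Q^+,\qquad\sigma\le\Q^-,\qquad cB^n/\sqrt n\le\gamma_n\le B^n.
\]
Moreover, for $1\le j\le n$, the set $E_n$ is contained in an event that depends only on the last $j$ letters and has probability at most $CB^{j/2}$ under both $\Q^+$ and $\Q^-$.
\end{itemize}
\end{proposition}

\begin{proof}
By the Berry--Esseen theorem, there is $A_0$ such that
\begin{equation}\label{eq:BE}
\Q^0(|S_n|\le A_0)\ge\frac{c}{\sqrt n},\qquad
\sup_z\Q^0(|S_n-z|\le A_0)\le\frac{C}{\sqrt n},
\end{equation}
the first for large $n$ and the second for all $n$. For (i), apply \eqref{eq:tilt}, divide $(-\infty,A]$ into intervals of length $2A_0$, and sum the resulting geometric series.

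For (ii), put $\eta=\log(1/B)$. Let $V_j$ be the event that the sum of $Y$ over the last $j$ letters has modulus at most $A_1+\eta j$, and let
\[
E_n=\{|S_n|\le A_0\}\cap V_1\cap\dots\cap V_n.
\]
Hoeffding's inequality gives $\Q^0(V_j^c)\le2e^{-A_1\eta/a^2}e^{-\eta^2j/(2a^2)}$. For $j\le n/2$, condition on the last $j$ letters and apply \eqref{eq:BE} to the others. This gives
\[
\Q^0\bigl(V_j^c\cap\{|S_n|\le A_0\}\bigr)\le C\,\Q^0(V_j^c)/\sqrt n.
\]
The events $V_j^c$ with $j>n/2$ have total probability exponentially small in $n$. Hence $\Q^0(E_n)\ge c/\sqrt n$ for large $n$, once $A_1$ is a large enough constant. Take $\sigma=e^{-A_0/2}B^n\mathbf 1_{E_n}\Q^0$. By \eqref{eq:tilt}, $\sigma\le\Q^\pm$ and $\Q^\pm(V_j)\le B^je^{(A_1+\eta j)/2}=e^{A_1/2}B^{j/2}$.
\end{proof}

The last proposition builds the filter. A \emph{history} is a sequence $\by=(y_1,y_2,\dots)$ of past inputs, listed from the most recent.

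\begin{proposition}\label{prop:filter}
Let $\Y\subset\R$ be finite and $\lambda\in(0,1)$. There are $C^\infty$ maps $g_y:\R\to(0,1)$, $y\in\Y$, with $|g_y'|\le\lambda$, an integer $R\ge1$, and constants $A,c_0>0$ with the following property. Put
\[
x(\by)=\lim_{k\to\infty}g_{y_1}\circ\dots\circ g_{y_k}(0).
\]
For every $n\ge2R$, there is a function $\Phi_n$ of $(y_1,\dots,y_{n+R})$, whose value determines $y_1$, such that:
\begin{itemize}
\item[(i)] if $\Phi_n(\by)\ne\Phi_n(\by')$, then $|x(\by)-x(\by')|\ge c_0\lambda^n$;
\item[(ii)] if $\Phi_n(\by)=\Phi_n(\by')$, then $\bigl|\sum_{j\le n}y_j-\sum_{j\le n}y'_j\bigr|\le A$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose an integer $b\ge2$ so large that
\begin{equation}\label{eq:b}
\frac{\lambda^b}{1-\lambda^b}\le\frac{1-\lambda}{2J},\qquad\text{where } J=(4b^2+1)^{2|\Y|}.
\end{equation}
Put $D=b!$.

\textbf{Step 1: marks.} For a two-sided sequence $(y_j)_{j\in\mathbb Z}$, put $e_j=y_j-y_{j+D}$. Call $j$ \emph{active} if $e_j\ne0$, and give it the label $(y_j,\dots,y_{j+D})$. Active positions $j$ and $j+p$ with $0<p<b$ have different labels. Indeed, otherwise $y_i=y_{i+p}$ for $j\le i\le j+D$, and since $p$ divides $D$, this gives $e_j=0$.

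Go through the finitely many labels in a fixed order. In each round, mark every active position that has the current label and is at distance at least $b$ from all marks of earlier rounds. The marks are then at least $b$ apart, and every active position $j$ has a mark at distance less than $b$. Let $j^*$ be the nearest mark, the smaller one in a tie. There are finitely many rounds, and each is local. Hence there is $R\ge D+b$ such that $e_j$ and $j^*-j$ are determined, by a shift-invariant rule, from the $y_i$ with $|i-j|\le R-b$.

\textbf{Step 2: digits.} To a mark $s$ attach the pair
\begin{equation}\label{eq:pair}
\Bigl(\sum_{j:\,j^*=s}e_j,\ \sum_{j:\,j^*=s}(j-s)e_j\Bigr).
\end{equation}
Both entries are integer combinations of elements of $\Y$, with coefficients of modulus at most $2b^2$. So there are at most $J$ possible pairs. Assign to them distinct digits from $\{\lambda+(1-\lambda)i/J:1\le i\le J\}$. Let $\beta_s$ be this digit if $s$ is a mark, and $\beta_s=0$ otherwise.

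The digit $\beta_s$ depends only on the $y_i$ with $|i-s|\le R$. Given a history, extend it arbitrarily to a two-sided sequence. The following do not depend on the extension:
\begin{align*}
z(\by)&=\sum_{s>R}\lambda^{s-R-1}\beta_s\in\bigl[0,\tfrac1{1-\lambda}\bigr],\\
\Phi_n(\by)&=(y_1,\dots,y_{2R};\ \beta_{R+1},\dots,\beta_n).
\end{align*}
Suppose that the digits of $\by$ and $\by'$ beyond $R$ first differ at $s$, with $\beta_s>\beta'_s$. Then $\beta_s\ge\max\{\beta'_s,\lambda\}+(1-\lambda)/J$. Since marks are at least $b$ apart,
\[
\sum_{i\ge0}\lambda^i\beta'_{s+i}\le\max\{\beta'_s,\lambda\}+\frac{\lambda^b}{1-\lambda^b}.
\]
By \eqref{eq:b}, it follows that
\begin{equation}\label{eq:sep}
z(\by)-z(\by')\ge\frac{1-\lambda}{2J}\,\lambda^{s-R-1}.
\end{equation}

\textbf{Step 3: recovering the sum.} The definition of $e_j$ gives
\begin{multline*}
D\sum_{j=1}^ny_j=\sum_{j=1}^{D}(n+1+D-j)y_j-\sum_{j=1}^n(n+1-j)e_j\\
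-\sum_{j=n+1}^{n+D}(n+1+D-j)y_j.
\end{multline*}
On the right, the first sum is determined by $\Phi_n$, and the third is bounded independently of $n$. Replace the second by the sum over all active $j\ge1$ with $j^*\le n$. This affects only terms with $|j-n|<b$, so the error is bounded independently of $n$.

The new sum is determined by $\Phi_n$. For a mark $s\in(R,n]$, the terms with $j^*=s$ add up to $n+1-s$ times the first entry of \eqref{eq:pair}, minus the second entry. The remaining terms have $j^*\le R$. An active $j$ satisfies this if $j\le R-b+1$ and fails it if $j\ge R+b$. For $j$ in between, $j^*$ is determined by $y_1,\dots,y_{2R}$. So are all $e_j$ with $1\le j<R+b$. This proves (ii).

\textbf{Step 4: one scalar state.} Let $\bv=(y_1,\dots,y_{2R})$. A new input $y$ changes $\bv$ into $y\star\bv=(y,v_1,\dots,v_{2R-1})$. It changes $z$ into $\lambda z+\chi(y,\bv)$, where $\chi(y,\bv)\in[0,1]$ is the new digit at position $R+1$. Put $\iota(\bv)=\frac12+\sum_j\theta^jv_j$. For small $\theta>0$, the map $\iota$ is injective, takes values in $(0,1)$, and satisfies
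\[
|\iota(y\star\bv)-\iota(y\star\bv')|\le\tfrac\lambda2|\iota(\bv)-\iota(\bv')|.
\]
For $\bv\in\Y^{2R}$ and $0\le z\le1/(1-\lambda)$, define
\[
g_y\bigl(\iota(\bv)+\varepsilon z\bigr)=\iota(y\star\bv)+\varepsilon\bigl(\lambda z+\chi(y,\bv)\bigr).
\]
For small $\varepsilon>0$, this defines $g_y$ on finitely many disjoint intervals in $(0,1)$. The slope is $\lambda$ on each of them, and the mean slope across each gap has modulus less than $\lambda$. Enlarge the intervals slightly, interpolate linearly across the gaps, extend by constants, and convolve with a narrow symmetric bump function. This gives the required smooth extension.

The function $\iota(\bv)+\varepsilon z(\by)$ is bounded and obeys the same contracting recursion as $x(\by)$, so the two are equal. Now (i) follows from the gaps between the intervals if $\bv\ne\bv'$, and from \eqref{eq:sep} otherwise.
\end{proof}

\section{Main Result}

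We first give the guarantee, which holds for filters and controllers of any dimension.

\begin{thm}\label{thm:upper}
Let the loop of Section~\ref{s:irf} be admissible with gain $K\ge2$. Then it has a unique invariant probability measure $\nu$. For every initial law $\xi$ and all $k\ge0$,
\[
\Delta(k)\le2e^{-ck/\tau(K)},\qquad W_2(\xi\bP^k,\nu)\le2e^{-ck/\tau(K)},
\]
where $c>0$ depends only on $\lambda$, $N$, the $h_i$ and the $\delta_i$.
\end{thm}

\begin{proof}
A loop with gain $K$ also has every larger gain, so we may assume that $K$ is large. Let $n$ be the least integer with $K'\lambda^n\le1/2$. Then
\begin{equation}\label{eq:close}
d(F_wz,F_wz')\le\tfrac12\qquad\text{for all }w\in\M^n,\ z,z'\in\X.
\end{equation}
Take $\sigma$, $E_n$ and $\gamma=\gamma_n$ from Proposition~\ref{prop:walk}(ii). As $B^n=\lambda^{\alpha n}$, we have $\gamma\ge c/\tau(K)$.

\textbf{Step 1: one block.} For $z,z'\in\X$ and $w\in\M^n$, put
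\begin{gather*}
\sigma_{z,z'}(w)=\sum_\omega\sigma(\omega)G_{z,z'}(w\mid\omega),\\
f(z,z',w)=\frac{\sigma_{z,z'}(w)}{\PP_z(w)},\qquad
f'(z,z',w)=\frac{\sigma_{z,z'}(w)}{\PP_{z'}(w)}.
\end{gather*}
Draw $\omega$ from $\Q^+$ and $w$ from $G_{z,z'}(\cdot\mid\omega)$, so that $w$ has law $\PP_z$. Then $f$ has mean $\gamma$. Since $\sigma\le\mathbf 1_{E_n}\Q^+$, we have $0\le f\le\Pr(\omega\in E_n\mid w)\le1$. The last $j$ letters of $\omega$ are independent of $w_1,\dots,w_{n-j}$, so Proposition~\ref{prop:walk}(ii) gives
\begin{equation}\label{eq:late}
\E\bigl[f(z,z',w)\bigm|w_1,\dots,w_{n-j}\bigr]\le CB^{j/2},\qquad1\le j\le n.
\end{equation}
The same statements hold for $f'$ under $\PP_{z'}$.

\textbf{Step 2: overlapping blocks.} Run two independent copies $x(\cdot),x'(\cdot)$ of the loop from arbitrary points, with modes $m(\cdot),m'(\cdot)$. For $0\le t<n$, let
\begin{align*}
f_t&=f\bigl(x(t),x'(t),(m(t),\dots,m(t+n-1))\bigr),\\
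f'_t&=f'\bigl(x(t),x'(t),(m'(t),\dots,m'(t+n-1))\bigr).
\end{align*}
Put $Z=\sum_tf_t$ and $Z'=\sum_tf'_t$. Both have mean $n\gamma$.

Let $t<t+j<n$. Condition on the whole second copy and on $m(0),\dots,m(t+n-1)$. This fixes $f_t$. It also fixes the two states and the first $n-j$ letters that enter $f_{t+j}$. By \eqref{eq:late}, $\E f_tf_{t+j}\le CB^{j/2}\gamma$. Together with $\E f_t^2\le\gamma$ and the same argument for $Z'$, this gives
\begin{equation}\label{eq:second}
\E Z^2+\E Z'^2\le Cn\gamma.
\end{equation}

\textbf{Step 3: contraction.} Let $\varphi$ be $1$-Lipschitz for $d$. As $d\le1$, we may add a constant so that $0\le\varphi\le1$. Write $U=\varphi(x(2n))$ and $U'=\varphi(x'(2n))$. By Proposition~\ref{prop:harris}, $\psi_t=\bP^{n-t}\varphi$ is also $1$-Lipschitz for $d$. The Markov property and \eqref{eq:close} give
\[
\E f_tU-\E f'_tU'
=\E\sum_w\sigma_{x(t),x'(t)}(w)\bigl[\psi_t(F_wx(t))-\psi_t(F_wx'(t))\bigr]\le\frac\gamma2.
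\]
Sum over $t$, and apply the Cauchy--Schwarz inequality with $(1-U)^2\le1-U$ and $U'^2\le U'$:
\[
\frac{n\gamma}{2}\le\E Z(1-U)+\E Z'U'
\le\bigl(\E Z^2+\E Z'^2\bigr)^{1/2}\bigl(1-\E U+\E U'\bigr)^{1/2}.
\]
By \eqref{eq:second}, $\E U-\E U'\le1-cn\gamma$. By Kantorovich duality, Proposition~\ref{prop:harris} applies with $T=2n$ and $\varepsilon=cn\gamma$, which is at most $(1-\lambda)/2$ for large $K$. Since $\varepsilon/T\ge c/\tau(K)$, the theorem follows.
\end{proof}

The next theorem shows that this guarantee cannot be improved. Its bound holds for all $k$, so allowing a prefactor that depends on the loop would not permit a rate of better order.

\begin{thm}\label{thm:lower}
For every choice of $\lambda$, $N$, $h_i$ and $\delta_i$ as in Section~\ref{s:irf}, there exist:
\begin{itemize}
\item[(i)] memoryless agents, whose probabilities are affine in a scalar signal $\pi\in[-1,1]$;
\item[(ii)] a $C^\infty$ filter of their aggregate output, with one scalar state in $[0,1]$, which is also the output of the filter;
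\item[(iii)] two initial laws $\xi^+$ and $\xi^-$,
\end{itemize}
with the following property. For every sufficiently large $K$, there is a static $C^\infty$ controller for which the loop is admissible with gain $K$ and, for all $k\ge0$ and every agent $i$,
\begin{align*}
\PP_{\xi^+}\bigl(m_i(k)=1\bigr)-\PP_{\xi^-}\bigl(m_i(k)=1\bigr)&\ge\tfrac12(1-h_i\delta_i)\,e^{-Ck/\tau(K)},\\
W_2(\xi^+\bP^k,\xi^-\bP^k)&\ge c\,e^{-Ck/\tau(K)}.
\end{align*}
\end{thm}

\begin{proof}
\textbf{Step 1: the loop.} Agent $i$ has the response $\frac{1+\pi}2r_i^++\frac{1-\pi}2r_i^-$, and its output under option $j$ is $\log(r_i^+(j)/r_i^-(j))$. The aggregate output is thus $y(k)=Y(m(k))$. Apply Proposition~\ref{prop:filter} to $\Y=Y(\M)$, and let the filter be $x(k+1)=g_{y(k)}(x(k))$. A smooth partition of unity in $y$ extends it to all real inputs and keeps the contraction factor. Let $\xi^\pm$ be the law of $x(\by)$ when the $y_j$ are independent copies of $Y$ under $r^\pm$.

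Given $n\ge2R$, set the signal to $+1$ at $x(\by)$ if some $\by'$ with $\Phi_n(\by')=\Phi_n(\by)$ has $\sum_{j\le n}y'_j\ge0$. Set it to $-1$ at all other points $x(\by)$. By Proposition~\ref{prop:filter}(i), these two sets are at least $c_0\lambda^n$ apart. The signal therefore extends to a $C^\infty$ map $\R\to[-1,1]$ with Lipschitz constant at most $C\lambda^{-n}$. This is the controller. The loop is admissible with gain $C_0\lambda^{-n}$, for a constant $C_0$. Take the largest $n$ with $C_0\lambda^{-n}\le K$. Below, $o(1)$ refers to $K\to\infty$.

Started from a point $x(\by)$, the state is always the image of the current history. The signal is then a function of the \emph{window} of the last $n'=n+R$ outputs. The windows form a finite Markov chain, whose matrix we denote by $\mathsf P$. Let $S(k)$ be the sum of the $n$ outputs before time $k$. By Proposition~\ref{prop:filter}(ii),
\begin{equation}\label{eq:sign}
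S(k)>A\ \Rightarrow\ \pi(k)=1,\qquad S(k)<-A\ \Rightarrow\ \pi(k)=-1.
\end{equation}
Let $\nu^\pm$ be the law of a window of independent copies of $Y$ under $r^\pm$. Put $\varepsilon_n=\Q^+(S_n\le A)$, so that $\varepsilon_n\le C/\tau(K)$ by Proposition~\ref{prop:walk}(i). The law $\nu^\pm$ would be invariant if the signal were always $\pm1$, and under $\nu^\pm$ the signal has the other sign with probability at most $\varepsilon_n$. Hence, in the $\ell^1$ norm,
\begin{equation}\label{eq:almost}
\|\nu^\pm\mathsf P^k-\nu^\pm\|\le2k\varepsilon_n.
\end{equation}
This already keeps the two laws apart for a time of order $\tau(K)$. The remaining steps extend the bound to all times.

\textbf{Step 2: every window settles.} Let $L=\lceil\exp(n^{2/3})\rceil$, so that $L\varepsilon_n=o(1)$. We claim that every row of $\mathsf P^L$ is within $o(1)$ of a convex combination of $\nu^+$ and $\nu^-$, uniformly over the rows.

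Realise the choices as follows. At each step, with probability $h_i\delta_i$, agent $i$ picks an option uniformly at random. Otherwise it picks $1$ if the signal is $+1$, and $2$ if the signal is $-1$. Let $Y_k^\pm$ be the aggregate output that results at time $k$ from the signal $\pm1$. The pairs $(Y_k^-,Y_k^+)$ are independent and identically distributed, and $Y_k^-\le y(k)\le Y_k^+$. Their means are $-\mu$ and $\mu$, with $0<\mu<a$. Each of the events $Y_k^-=Y_k^+=a$ and $Y_k^-=Y_k^+=-a$ has probability $\prod_i\delta_i$.

Call a window \emph{typical}, of sign $\pm$, if
\[
\pm(y_1+\dots+y_j)\ge j\mu-n\mu/2\qquad\text{for all }j\le n.
\]
Start from a typical window of sign $+$. As long as the signal has been $+1$, we have $S(k)\ge n\mu/2+\sum_{i<k}(Y_i^+-\mu)$ for $k\le n$. In the next $R$ steps, $S(k)$ changes by at most $2aR$. By Kolmogorov's maximal inequality and \eqref{eq:sign}, the signal stays at $+1$ for $n'$ steps with probability $1-o(1)$. The law of the window at time $n'$ is then within $o(1)$ of $\nu^+$, and by \eqref{eq:almost} it remains so up to time $L$. The other sign is symmetric.

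We now show that, from any window, the window at time $2n$ is typical with probability at least $e^{-C\sqrt n}$. Call a time interval \emph{regular} if the sums of $Y_k^+-\mu$ and of $Y_k^-+\mu$ over all its subintervals have modulus at most $\ell=C_1\sqrt n$. By Kolmogorov's inequality, we can fix $C_1$ so that any interval of length at most $n$ is regular with probability at least $1/2$. Put $t=\lceil(2\ell+A+1)/(a-\mu)\rceil$, which is less than $n$ for large $n$.

Require $[0,n)$ to be regular. Suppose that $S(n)\ge0$; the other case is symmetric. Require also that $Y_k^-=Y_k^+=a$ on $[n,n+t)$ and that $[n+t,2n)$ is regular. Altogether this has probability at least $\frac14(\prod_i\delta_i)^t\ge e^{-C\sqrt n}$. If $t\le j\le n$ and $y(k)=Y_k^+$ on $[n,n+j)$, then
\begin{align*}
S(n+j)&=S(n)+\sum_{0\le i<j}\bigl(y(n+i)-y(i)\bigr)\\
&\ge\sum_{0\le i<j}\bigl(Y^+_{n+i}-Y^+_i\bigr)\ge t(a-\mu)-2\ell>A.
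\end{align*}
By \eqref{eq:sign} and induction on $j$, we get $y(k)=Y_k^+$ on $[n,2n)$. The window at time $2n$ therefore satisfies $y_1+\dots+y_j\ge j\mu-\ell$ for all $j\le n$, so it is typical.

Since $e^{-C\sqrt n}L/n\to\infty$, repeated trials reach a typical window by time $L-n'$ with probability $1-o(1)$. The strong Markov property proves the claim.

\textbf{Step 3: an invariant cone.} Put $\bar\nu=\nu^+-\nu^-$ and $\vartheta=4L\varepsilon_n$. Take $K$ so large that $\vartheta\le1/8$ and the error in Step~2 is at most $1/4$. By \eqref{eq:almost}, $\|\bar\nu\mathsf P^i-\bar\nu\|\le\vartheta$ for $i\le L$. By Step~2, every signed measure $\zeta$ of total mass zero satisfies
\[
\zeta\mathsf P^L=s\bar\nu+\zeta',\qquad|s|\le\|\zeta\|,\qquad\|\zeta'\|\le\tfrac14\|\zeta\|,
\]
where $\zeta'$ has total mass zero. It follows by induction that
\[
\bar\nu\mathsf P^{jL}=s_j\bar\nu+\zeta_j,\qquad s_j\ge(1-2\vartheta)^j,\qquad\|\zeta_j\|\le2\vartheta s_j.
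\]
Indeed, start with $s_0=1$ and $\zeta_0=0$. One step gives $s_{j+1}\ge(1-2\vartheta)s_j$ and $\|\zeta_{j+1}\|\le\frac32\vartheta s_j\le2\vartheta s_{j+1}$.

The integral of the signal against $\bar\nu$ is at least $2-4\varepsilon_n\ge2-\vartheta$. Write $k=jL+i$ with $0\le i<L$, and use $1-2\vartheta\ge e^{-4\vartheta}$. We obtain
\begin{equation}\label{eq:signal}
\E_{\xi^+}\pi(k)-\E_{\xi^-}\pi(k)\ge(2-4\vartheta)s_j\ge\tfrac32e^{-16\varepsilon_nk}.
\end{equation}
The first assertion follows because $p_{i1}(\pi)=\delta_i+(1-h_i\delta_i)(1+\pi)/2$.

For the second, Proposition~\ref{prop:filter}(i) with $n=2R$ shows that $x(\by)\mapsto y_1$ is Lipschitz with a constant independent of $K$. The difference of its means under the two laws is $2\mu$ at time $0$. At time $k+1$, it is $\mu$ times the left-hand side of \eqref{eq:signal}. This bounds $W_1$, and hence $W_2$, from below.
\end{proof}

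\section{Illustrations and Discussion}

Consider first condition (iv-a) of \cite[Theorem~5]{KMGS}. For $\lambda<1/2$, the loops of Theorem~\ref{thm:lower} satisfy it, together with the other hypotheses of that theorem. They are uniquely ergodic, but their geometric rate in $W_2$ tends to one as $K\to\infty$. The contraction estimate in the proof of that case therefore does not hold as stated. It cannot be replaced by any rate below one that depends only on the Lipschitz constants of the maps and on the floors. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the best possible replacement is $1-\Theta(1/\tau(K))$.

For a numerical comparison, take $N$ hybrid vehicles, each of which chooses between two driving modes with probabilities in $[\delta,1-\delta]$. The table shows the exponent of $K$, divided by $N$, for $\lambda=0.9$.

\begin{center}
\begin{tabular}{cccc}
\toprule
$\delta$ & stepwise coupling & Hellinger block coupling & exact value $\alpha/N$\\
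\midrule
0.10 & 15.28 & 9.70 & 4.85\\
0.25 & 6.58 & 2.73 & 1.37\\
0.40 & 2.12 & 0.39 & 0.19\\
\bottomrule
\end{tabular}
\end{center}

For such agents, $Y$ is an affine function of the number of vehicles in the first driving mode, so the filter of Theorem~\ref{thm:lower} needs only this count. We can compare it with a linear filter that has the same input, order and contraction factor.

\begin{proposition}\label{prop:lag}
Take $N$ binary agents with outputs in $\{0,1\}$ and floor $\delta$, a static controller, and the filter
\[
x(k+1)=\lambda x(k)+(1-\lambda)y(k)/N
\]
on $[0,1]$. Suppose that $\lambda=u/v$ in lowest terms, with $v\le N+1$, and that the loop is admissible with gain $K\ge2$. Then Theorem~\ref{thm:upper} holds with $\tau(K)$ replaced by $K^{N\log(1/\delta)/\log v}\log K$.
\end{proposition}

\begin{proof}
Put $\kappa=(1-\lambda)/N$, and let $T$ be the least integer with $K'v^{1-T}\le1/2$. We may assume that $K$ is so large that $\lambda^T\le\kappa$ and $\delta^{NT}\le1-\lambda$. Given $x,x'$, choose $z\in v^{1-T}\mathbb Z\cap[-1,1]$ within $v^{1-T}$ of $\lambda^T(x'-x)/\kappa$.

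We claim that $z=\sum_{0\le j<T}e_j\lambda^j$ for integers $|e_j|\le v-1$. Put $z_{T-1}=z$. Suppose that $j\ge1$, $z_j\in v^{-j}\mathbb Z$ and $|z_j|\le v-1$. As $u$ is invertible modulo $v$, there is an integer $e_j$ with
\[
|e_j|\le v-1,\qquad e_jz_j\ge0,\qquad e_ju^j\equiv v^jz_j\pmod v.
\]
Then $z_{j-1}=z_j-e_j\lambda^j$ lies in $v^{1-j}\mathbb Z$ and has modulus at most $v-1$. Finish with $e_0=z_0$.

Since $v-1\le N$, each $e_j$ is a difference of two possible aggregate outputs. So there are words $w,w'\in\M^T$ with $F_wx-F_{w'}x'=\lambda^T(x-x')+\kappa z$, and hence $d(F_wx,F_{w'}x')\le1/2$. Both words have probability at least $\delta^{NT}$, so they can be coupled to occur together with at least that probability. Apply Proposition~\ref{prop:harris} with $\varepsilon=\delta^{NT}/2$, and note that $v^T\le CK$.
\end{proof}

For $\lambda=0.99$, $\delta=0.1$ and $N\ge99$, this exponent is $N/2$, while $\alpha\approx50.8N$. The reason is that in the linear filter, different inputs can cancel a difference between two states. The non-linear filter keeps two states apart whenever their window sums differ by more than a constant. This comparison concerns filters of first order only.

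Finally, the two theorems settle an extremal question about chains of finite order, up to constants.

\begin{corollary}
Fix $\delta\in(0,1/2)$. Among binary Markov chains of order $n$ with all transition probabilities in $[\delta,1-\delta]$, the largest mixing time and the largest inverse absolute spectral gap both have order
\[
\sqrt n\,\bigl(4\delta(1-\delta)\bigr)^{-n/2}\qquad\text{as }n\to\infty.
\]
Both orders are attained by the chain that repeats the majority of its last $n$ symbols with probability $1-\delta$, with ties broken in favour of a fixed symbol.
\end{corollary}

\begin{proof}
Give two distinct windows the distance $2^{-j}$ if $j$ is the length of their longest common most recent block. The chain is then admissible with $N=1$, $\lambda=1/2$ and $K=2^n$, and $\tau(K)$ has the stated order. The window at time $k+n$ is a function of the modes from time $k$ on. So Theorem~\ref{thm:upper} bounds its total variation distance from equilibrium by $2e^{-ck/\tau(K)}$, which gives both upper bounds.

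The majority chain satisfies \eqref{eq:sign} with $A=0$, and the proof of \eqref{eq:signal} applies with $R=0$. Two initial laws therefore remain at total variation distance at least $\frac34e^{-Ck/\tau(K)}$ for all $k$. This gives both lower bounds.
\end{proof}

\section{Conclusions}

For a fixed ensemble with positive floors and a fixed contraction factor, the worst-case time to forget the initial state has order $K^\alpha\sqrt{\log K}$ in the gain $K$. The exponent is a sum of contributions from the agents, and one scalar non-linear filter suffices to attain it. A guarantee over a finite horizon must therefore restrict the feedback, and cannot rest on contraction and floors alone.

The extremal controller is designed to be slow, and particular loops may converge much faster. We have not determined the leading constants or their dependence on $N$ and $\lambda$. The exact exponent for first-order linear filters with $\lambda$ close to one also remains to be found.

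\begin{thebibliography}{99}
\bibitem{BDEG} M.~F. Barnsley, S.~G. Demko, J.~H. Elton, and J.~S. Geronimo. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 24:367--394, 1988. Erratum, 25:589--590, 1989.

\bibitem{BCJO} N. Berger, D. Conache, A. Johansson, and A. \"Oberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891.

\bibitem{Blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem{BK} M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. \emph{Israel J. Math.}, 84:153--160, 1993.

\bibitem{BFG} X. Bressaud, R. Fern\'andez, and A. Galves. Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electron. J. Probab.}, 4, paper 3, 1999.

\bibitem{DF} W. Doeblin and R. Fortet. Sur des cha\^{\i}nes \`a liaisons compl\`etes. \emph{Bull. Soc. Math. France}, 65:132--148, 1937.

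\bibitem{FMSSW} A.~R. Fioravanti, J. Mare\v{c}ek, R.~N. Shorten, M. Souza, and F.~R. Wirth. On the ergodic control of ensembles. \emph{Automatica}, 108:108483, 2019.

\bibitem{HMS} M. Hairer, J.~C. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149:223--259, 2011.

\bibitem{Hayashi} M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. \emph{IEEE Trans. Inform. Theory}, 55:3807--3820, 2009.

\bibitem{JOP} A. Johansson, A. \"Oberg, and M. Pollicott. Unique Bernoulli $g$-measures. \emph{J. Eur. Math. Soc.}, 14:1599--1615, 2012.

\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. \emph{IEEE Trans. Inform. Theory}, 63:4037--4049, 2017.

\bibitem{KS} R. Kapica and M. \'Sl\c{e}czka. Random iteration with place dependent probabilities. arXiv:1107.0707.

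\bibitem{Krieger} W. Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory Dynam. Systems}, 2:195--202, 1982.

\bibitem{KMGS} V. Kungurtsev, J. Mare\v{c}ek, R. Ghosh, and R. Shorten. On the ergodic control of ensembles in the presence of non-linear filters. arXiv:2112.06767.

\bibitem{MRGSW} J. Mare\v{c}ek, M. Roubal\'{\i}k, R. Ghosh, R. Shorten, and F. Wirth. Predictability and fairness in load aggregation and operations of virtual power plants. arXiv:2110.03001.

\bibitem{Stenflo} \"O. Stenflo. A note on a theorem of Karlin. \emph{Statist. Probab. Lett.}, 54:183--187, 2001.
\end{thebibliography}

\end{document}
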